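\documentclass[a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Minimizing the peak of the hospital load in the SIR model under a budget constraint: the role of the length of stay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Molina and Rapaport proved that a null-singular-null (NSN) feedback minimizes the peak of the infected population in the SIR model under an $L^1$ budget. We replace the infected population by a hospital load, which depends on the whole past of the epidemic through a smooth positive length-of-stay density. The budget is assumed too small to reduce the peak to that caused by the initial cases alone. Suppose that stays begin at infection and that their density $f$ is such that $e^{\gamma a}f(a)$ is nonincreasing, where $\gamma$ is the recovery rate. Then the NSN feedback, applied to the load, is the unique optimal control. The theorem of Molina and Rapaport is the boundary case $f(a)=\gamma e^{-\gamma a}$. Suppose instead that admissions are proportional to the infected population and that the density is log-convex. Then every optimal control has at most five phases (null, lockdown, singular, lockdown, null), and the last lockdown is always present. For exponential stays beginning at infection, the NSN feedback is optimal if and only if the mean stay is at most $1/\gamma$.
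\end{abstract}

\section{Introduction}

In the SIR model \cite{KM}, a non-pharmaceutical intervention is usually represented by a reduction of the transmission rate, and one of its main purposes is to keep hospitals from overflowing. This has led several authors to minimize the peak of the infected population $I$. Morris et al.~\cite{Morris} did so for one intervention of given duration, and found that it should hold $I$ constant and then stop transmission completely. Molina and Rapaport \cite{MR} bounded the integral of the control instead. They proved that it is then optimal to wait, to hold $I$ constant until herd immunity, and to release. This null-singular-null (NSN) strategy uses no lockdown. It also solves the dual problem of least cost under a cap on $I$ \cite{MSW}; see \cite{AFG,FG} for bounded controls and \cite{GR} for the duality. The result has since been extended to a class of planar systems \cite{MR2} and to transmission rates that depend on the state \cite{Alutto}. For the total number of infections under the same budget, Britton and Leskel\"a \cite{BL} obtained a different answer, namely a single lockdown of maximal strength.

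In these results on the peak, the quantity to be kept low is a coordinate of a planar system. The number of occupied beds is not of this kind. It is a convolution of past infections, and it is proportional to $I$ only when the stay has the same law as the infectious period. Models with hospital compartments have been optimized numerically (see for instance \cite{KK}), but we know of no proof of the form of the optimal control. In the present work we keep the dynamics and the budget of \cite{MR}, and we minimize the peak of such a load. We obtain three results, for smooth positive densities of stay and for budgets that do not reduce the peak to its trivial lower bound.
\begin{enumerate}
\item If stays begin at infection and their density satisfies $f'+\gamma f\le0$, the NSN feedback is the unique optimal control (Proposition \ref{propshort}). The case of equality is the main result of \cite{MR}.
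\item If stays begin at infection and $f(0)<\gamma$, or if admissions are proportional to $I$, every optimal intervention ends strictly before the last peak of the load (Proposition \ref{proprebound}).
\item If admissions are proportional to $I$ and the density of stay is log-convex, every optimal control has the form null-lockdown-singular-lockdown-null, and the last lockdown has positive length (Proposition \ref{proplong}). This covers any number of parallel hospital compartments with exponential stays, and any nonnegative multiple of $I$ may be added to the load.
\end{enumerate}
Among exponential stays beginning at infection, the case treated in \cite{MR} is therefore exactly the threshold beyond which the NSN feedback fails (Corollary \ref{corothreshold}).

The state of our problem is in general infinite dimensional, so the planar comparison by Green's Theorem used in \cite{MR,MR2} does not apply directly. We take the recovered population as a clock, a device that goes back to \cite{KM}. For short stays, we show that the NSN trajectory is extremal in this clock, and we conclude with a version of the comparison of \cite{MR}. In the other cases, a separation argument in the manner of \cite{DM} gives a switching function whose variations can be determined.

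Section \ref{secdef} states the problem. Section \ref{secNSN} introduces the two families of strategies, with some preliminary lemmas. Optimality is studied in Section \ref{secopt}, and Section \ref{secdisc} works out examples and lists what remains open.

\section{Definitions and problem statement}
\label{secdef}

The proportions of susceptible and infected individuals follow
\begin{equation}
\label{model}
\dot S=-i,\qquad \dot I=i-\gamma I,\qquad i:=\beta SI(1-u),
\end{equation}
where $\beta,\gamma>0$ and the control $u(\cdot)$ is measurable with values in $[0,1]$. Controls that agree almost everywhere are identified. A {\em lockdown} is an interval of positive length on which $u=1$. We write ${\cal R}_0:=\beta/\gamma$ and $S_h:=1/{\cal R}_0$, and we denote by $t_h$ the first time at which $S=S_h$. Note that $\int_0^\infty I\,dt\le1/\gamma$ for any control.

\begin{assum}
\label{assuminit}
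$S_0>S_h$, $I_0>0$ and $N:=S_0+I_0\le1$.
\end{assum}

With the notation $(\varphi*\psi)(t)=\int_0^t\varphi(t-s)\psi(s)\,ds$, the {\em load} is
\begin{equation}
\label{load}
H:=\theta I+\kappa*I,
\end{equation}
where $\theta\ge0$, and $\kappa$ is $C^1$ on $[0,\infty)$ and tends to $0$ at infinity. We put $p:=-\kappa'$. Almost everywhere,
\begin{equation}
\label{dH}
\dot H=\theta\dot I+I_0\kappa+\kappa*\dot I=\theta\dot I+\kappa(0)I-p*I .
\end{equation}
One also has $H=I_0k+k*i$, where $k'+\gamma k=\kappa$ and $k(0)=\theta$. Thus $k(a)$ is the mean load due to one case at time $a$ after its infection, and the initial cases count as infected at time $0$.

\begin{assum}
\label{assumload}
The load is of at least one of the following types.
\begin{enumerate}[(A)]
\item {\em Stays beginning at infection.} One has $k(a)=\int_a^\infty f$, where the probability density $f$ is $C^1$ on $[0,\infty)$, is positive on $(0,\infty)$ and tends to $0$. Then $\theta=1$, $\kappa=\gamma k-f$ and $p=f'+\gamma f$.
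\item {\em Admissions proportional to $I$.} One has $p>0$ on $(0,\infty)$. Patients are admitted at rate $\kappa(0)I$, their stay has density $p/\kappa(0)$, and each infected individual adds a weight $\theta\ge0$.
\end{enumerate}
\end{assum}

Assumptions \ref{assuminit} and \ref{assumload} hold throughout. In type (A), a fixed probability of admission and a fixed delay before admission would only rescale and translate $H$. We single out two classes of loads.
\begin{itemize}
\item A load has {\em short stays} if it is of type (A) and $f'+\gamma f\le0$. Then $\kappa$ is nondecreasing and nonpositive. Finite mixtures of exponential laws with rates at least $\gamma$ are examples.
\item A load is {\em log-convex} if it is of type (B) and $p$ is positive, $C^2$ and log-convex on $[0,\infty)$. All finite mixtures of exponential laws are examples, and so are the laws with density proportional to $(1+ca)^{-\nu}$, where $c>0$ and $\nu>1$.
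\end{itemize}
The two simplest models are
\begin{align}
\dot H&=i-\delta H, & H(0)&=I_0 && \big(\theta=1,\ \kappa(a)=(\gamma-\delta)e^{-\delta a}\big),\label{E1}\\
\dot H&=\eta I-\delta H, & H(0)&=0 && \big(\theta=0,\ \kappa(a)=\eta e^{-\delta a}\big),\label{E2}
\end{align}
with $\delta,\eta>0$. The load \eqref{E1} has short stays if $\delta\ge\gamma$, equals $I$ if $\delta=\gamma$, and is log-convex if $\delta<\gamma$. The load \eqref{E2} is always log-convex.

Given a budget $Q>0$, a control is {\em admissible} if $\int_0^\infty u\,dt\le Q$. We study the problem
\begin{equation}
\label{pb}
V(Q):=\inf_{u\ \text{admissible}}\ \max_{t\ge0}H(t).
\end{equation}

\begin{rem}
\label{remexist}
For an integrable control, $S$ goes below $S_h$ in finite time. Otherwise we would have $I\ge I_0\exp(-\beta\int_0^\infty u)$, although $I$ is integrable. If $S(T_0)<S_h$, then $I$ decays after $T_0$ at rate at least $\gamma-\beta S(T_0)$, whatever the control. Hence
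\begin{equation}
\label{tail}
H(t)\le\Big(\theta+\frac{\|\kappa\|_\infty}{\gamma-\beta S(T_0)}\Big)I(T_0)+\frac1\gamma\sup_{a\ge t-T_0}|\kappa(a)|,\qquad t\ge T_0 .
\end{equation}
So $H$ tends to $0$ and its maximum is attained. Since \eqref{model} is affine in $u$, weak-$*$ convergence of controls in $L^\infty$ implies locally uniform convergence of $S$, $I$ and $H$. The peak and the integral of $u$ are thus lower semicontinuous on a compact set of controls, and an optimal control exists.
\end{rem}

No control gives a peak lower than $H_{\min}:=I_0\max k$. For type (A), $H_{\min}=I_0$. The nontrivial case is the following one, and we say explicitly when we assume it.

\begin{assum}
\label{assumQ}
$V(Q)>H_{\min}$.
\end{assum}

For type (B), this holds in the whole nontrivial range of budgets of \cite{MR} (see Corollary \ref{corobounds}).

\section{The NSN feedback and the NLSLN strategies}
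\label{secNSN}

The function $r(t):=\gamma\int_0^tI\,ds$ is a $C^1$ change of time. Let $U(r)$ be the integral of the control with respect to $r$, so that $U(0)=0$ and $U'=u$. Regarding all variables as functions of $r$, we obtain from \eqref{model}
\begin{equation}
\label{clock}
S=S_0e^{-{\cal R}_0(r-U)},\qquad I=J(r,U):=N-r-S_0e^{-{\cal R}_0(r-U)},\qquad t(r)=\int_0^r\frac{dr'}{\gamma I(r')},
\end{equation}
and
\begin{equation}
\label{clockH}
H(r)=\theta I(r)+\frac1\gamma\int_0^r\kappa\big(t(r)-t(r')\big)\,dr',\qquad u\,dt=\frac{dU}{\gamma I}.
\end{equation}
Note that $\partial_rJ={\cal R}_0S-1$ and $\partial_UJ=-{\cal R}_0S$. Conversely, a Lipschitz function $U$ on $[0,\bar r]$ with $U(0)=0$, $0\le U'\le1$ and $J(r,U(r))>0$ defines a solution of \eqref{model} through \eqref{clock}.

\begin{defi}
For a load of type (A) and $\bar H\ge I_0$, an {\em NSN control of level $\bar H$} is a control such that $H\le\bar H$ at all times and $u=0$ almost everywhere on $\{H<\bar H\}$.
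\end{defi}

For type (A) one has $\dot H=i-d$, where the discharge rate $d:=I_0f+f*i$ is positive for $t>0$. Since $\dot H=0$ almost everywhere on $\{H=\bar H\}$, an NSN control obeys the feedback law
\begin{equation}
\label{feedback}
u=\begin{cases}1-\dfrac{d}{\beta SI}&\text{if }H=\bar H\text{ and }\beta SI>d,\\[2mm] 0&\text{otherwise.}\end{cases}
\end{equation}
For $H=I$ this is the feedback of \cite{MR}. We keep its name, although for a general density we do not claim that there is only one singular arc.

NSN controls exist at every level $\bar H\ge I_0$. Indeed, let $u_n=1$ on $[j/n,(j+1)/n)$ if the load at time $j/n$ is at least $\bar H$, and let $u_n=0$ there otherwise. The load then stays below $\bar H+\beta/n$, and any weak-$*$ limit point of $(u_n)$ is an NSN control of level $\bar H$.

\begin{lem}
\label{lemcompare}
Assume short stays. Let $u^\star$ be an NSN control of level $\bar H$, and let $u$ be any control with $H\le\bar H$. Then $U\ge U^\star$ wherever both are defined. In particular, the NSN control of level $\bar H$ is unique.
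\end{lem}

\begin{proof}
We work on a compact interval $[0,\bar r]$ where both functions are defined. There $S$, $S^\star$, $I$, $I^\star$ are bounded away from $0$, and $C$ denotes various constants. By \eqref{clock}, $I-I^\star$ is the product of $U^\star-U$ and of a factor lying between two positive constants. Put
\[
z(r):=\max_{[0,r]}(U^\star-U)\ge0,\qquad Z(r):=\int_0^rz .
\]
Then $1/I^\star-1/I\le Cz$, so that
\[
t^\star(r)-t^\star(r')\le t(r)-t(r')+CZ(r),\qquad r'\le r.
\]
As $\kappa$ is nondecreasing and locally Lipschitz, \eqref{clockH} gives
\[
H^\star(r)-I^\star(r)\le H(r)-I(r)+CZ(r).
\]
At a point where $H^\star(r)=\bar H\ge H(r)$, we deduce $I(r)-I^\star(r)\le CZ(r)$, and hence $U^\star(r)-U(r)\le CZ(r)$. At any other point, $U^\star$ has been constant since the last such point, or since $0$ if there is none. As $U$ and $Z$ are nondecreasing, the same bound holds there. Therefore $z\le CZ$, and $z=0$ by Gronwall's Lemma.
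\end{proof}

\begin{lem}
\label{lemstop}
Assume short stays. Under an NSN control, $I$ is nondecreasing on $[0,t_h]$, one has $t_h\le1/(\gamma I_0)$, and $u=0$ after $t_h$.
\end{lem}

\begin{proof}
Almost everywhere on $[0,t_h)$, either $u=0$ and $\dot I>0$, or $\dot H=0$. In the second case \eqref{dH} gives $\dot I=I_0|\kappa|+|\kappa|*\dot I$. The negative part of $\dot I$ thus satisfies $(\dot I)_-\le|\kappa|*(\dot I)_-$, and it vanishes by Gronwall's Lemma. The bound on $t_h$ follows from $\int I\le1/\gamma$.

Now replace the control by $0$ after $t_h$. For $t>t_h$ we then have $\dot I\le0$ and $i$ is nonincreasing. Since $\frac{d}{dt}(e^{\gamma t}\dot I)=e^{\gamma t}\frac{di}{dt}$, we get
\[
\dot I(s)\ge e^{\gamma(t-s)}\dot I(t),\qquad t_h<s<t .
\]
This also holds for almost every $s<t_h$, where $\dot I(s)\ge0$. As $\kappa\le0$, \eqref{dH} yields
\[
\dot H(t)\le\dot I(t)\Big(1+\int_0^te^{\gamma a}\kappa(a)\,da\Big)=\dot I(t)\,e^{\gamma t}k(t)\le0 .
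\]
The modified control is therefore an NSN control of the same level. By Lemma \ref{lemcompare}, it is the original one.
\end{proof}

The second family of strategies adds a lockdown on each side of the singular arc.

\begin{defi}
A control is an {\em NLSLN strategy} (null-lockdown-singular-lockdown-null) if there are times $0\le t_1\le t_2\le t_3<t_4<\infty$ such that
\begin{enumerate}
\item $u=0$ on $(0,t_1)$,
\item $u=1$ on $(t_1,t_2)$,
\item $H$ is equal to its maximum over $[0,\infty)$ on $(t_2,t_3)$,
\item $u=1$ on $(t_3,t_4)$,
\item $u=0$ on $(t_4,\infty)$.
\end{enumerate}
\end{defi}

The first three phases may be empty. When $t_2=t_3$, the strategy is a single lockdown. The next two lemmas describe the load under the controls $1$ and $0$.

\begin{lem}
\label{lemlock}
For a load of type (B), the ratio $\dot H/I$ is strictly decreasing during a lockdown, and it is smaller than $\kappa(0)-\gamma\theta$ for $t>0$.
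\end{lem}

\begin{proof}
By \eqref{dH}, $\dot H/I=\kappa(0)-\gamma\theta-(p*I)/I$. The function $e^{\gamma t}I$ is constant during a lockdown, while $e^{\gamma t}(p*I)$ has derivative $e^{\gamma t}(I_0p+p*i)>0$.
\end{proof}

\begin{lem}
\label{lemfree}
Let the load be log-convex. Suppose that $H$ attains its maximum at $t>0$ and that $u=0$ on a right neighborhood of $t$. Then $S(t)\le S_h$, and the inequality is strict if $\theta>0$.
\end{lem}

The proof uses the monotonicity of a resolvent kernel. Properties of this kind are known for Volterra equations \cite{Grip} and in renewal theory \cite{HF}. We prove the version that we need.

\begin{proof}
{\em Step 1: inversion of \eqref{load}.} Write $\kappa_0=\kappa(0)$. Let $(c_0,c_1)=(1/\theta,0)$ if $\theta>0$, and $(c_0,c_1)=(p(0)/\kappa_0^2,1/\kappa_0)$ if $\theta=0$. Let $\rho$ solve
\[
\theta\rho+\kappa*\rho=c_0\kappa+c_1\kappa' .
\]
For $\theta>0$ this is a Volterra equation of the second kind, and $\rho$ is $C^2$. For $\theta=0$ the right side vanishes at $0$. The equation is then equivalent to its derivative $\kappa_0\rho-p*\rho=-c_0p-c_1p'$, which has a $C^1$ solution. Put
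\[
\sigma:=-\rho',\qquad A\varphi:=c_1\varphi'+c_0\varphi-\rho*\varphi .
\]
Since $\rho*H=(c_0\kappa-c_1p)*I$, formulas \eqref{load} and \eqref{dH} give
\begin{equation}
\label{inverse}
I=c_1\dot H+c_0H-\rho*H .
\end{equation}
For $\varphi$ of class $C^2$, one has
\[
(A\varphi)'=A(\varphi')-\varphi(0)\rho=c_1\varphi''+c_0\varphi'-\rho(0)\varphi+\sigma*\varphi .
\]
From $A\kappa=\theta\rho$ we get $Ap=-\theta\rho'-\kappa_0\rho$. Also $(A1)'=-\rho$.

\medskip
{\em Step 2: $\rho\ge0$ and $\sigma\ge0$.} The function $\alpha:=-p'/p$ is nonincreasing. Being convex and integrable, $p$ tends to $0$, so that $p(s)=\int_s^\infty\alpha p\le\alpha(s)\kappa(s)$. Hence $h:=p/\kappa$ satisfies $h\le\alpha$ and $h'=h(h-\alpha)\le0$. For fixed $s$, consider
\[
M_s(a):=p(a)-h(s)\kappa(a),\qquad D_s(a):=p(a)-p(s)-\alpha(s)\big(\kappa(a)-\kappa(s)\big).
\]
We have $M_s(a)=\kappa(a)(h(a)-h(s))$ and $D_s'(a)=p(a)(\alpha(s)-\alpha(a))$. Both $M_s$ and $D_s$ are therefore nonnegative on $[0,s]$, and
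\[
M_s(s)=D_s(s)=D_s'(s)=0,\qquad M_s'(s)\le0\le D_s''(s).
\]
We compute $(AM_s)(s)$ and $(AD_s)'(s)$ in two ways, directly and by linearity from $Ap$, $A\kappa$ and $A1$. This gives, at the point $s$,
\begin{align*}
\theta\rho'+(\kappa_0+\theta h)\rho&=-c_1M_s'(s)+(M_s*\rho)(s),\\
\theta\sigma'+(\kappa_0+\theta\alpha)\sigma&=c_1D_s''(s)+(\alpha\kappa-p)\rho+(D_s*\sigma)(s),
\end{align*}
where the terms containing $\theta$ are absent if $\theta=0$. If $\theta>0$, the initial values $\rho(0)=\kappa_0/\theta^2$ and $\sigma(0)=\kappa_0^2/\theta^3+p(0)/\theta^2$ are positive. In both cases the first equation yields $\rho_-(s)\le C\int_0^s\rho_-$ on compact intervals, so that $\rho\ge0$. The second one then yields $\sigma\ge0$ in the same way. If $\theta>0$, we also have $\theta\rho'\ge-(\kappa_0+\theta h)\rho$, and hence $\rho>0$.

\medskip
{\em Step 3: conclusion.} Since $H\le H(t)$ and $\sigma\ge0$,
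\begin{equation}
\label{resolventmax}
(\rho*H)'(t)=\rho(0)H(t)-(\sigma*H)(t)\ge\rho(t)H(t).
\end{equation}
If $\theta>0$, then $c_1=0$ and $\dot H(t^+)\le0$. If $\theta=0$, then $H$ is $C^1$, $\dot H(t)=0$ and $\ddot H(t^+)\le0$. In both cases, the right derivative of \eqref{inverse} gives $(\beta S(t)-\gamma)I(t)\le-\rho(t)H(t)$, which proves the lemma.
\end{proof}

\begin{rem}
\label{remsing}
For a log-convex load, \eqref{inverse} determines the control on the singular arc of an NLSLN strategy:
\[
u=1-\frac{S_h}{S}+\frac{(\rho*H)'}{\beta SI}.
\]
By \eqref{resolventmax}, it is at least the singular control $1-S_h/S$ of \cite{MR}.
\end{rem}

\section{Optimal strategy}
\label{secopt}

We begin with short stays. Let ${\cal L}(\bar H)$ be the integral of the NSN control of level $\bar H$, which is finite by Lemma \ref{lemstop}. Let $H_h$ be the peak of the load for $u=0$.

\begin{prop}
\label{propcost}
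Assume short stays and let $\bar H\ge I_0$. Any control with $H\le\bar H$ satisfies $\int_0^\infty u\,dt\ge{\cal L}(\bar H)$, with equality only for the NSN control. The function ${\cal L}$ is continuous and strictly decreasing on $[I_0,H_h]$, and ${\cal L}(H_h)=0$.
\end{prop}

\begin{proof}
Stars refer to the NSN control. Let $r_h$ be the value of its clock when $S^\star$ reaches $S_h$, and put $Y:=U^\star(r_h)$. By Lemma \ref{lemstop}, $Y=\sup U^\star$.

We may assume that $u$ is integrable, so that $S$ reaches $S_h$. By Lemma \ref{lemcompare}, $S(r)\ge S^\star(r)$, so this does not happen before the clock reaches $r_h$. Hence $U$ is defined on $[0,r_h]$, and $U\ge U^\star$ there.

For $0<y<Y$, let $q(y)$ and $q^\star(y)$ be the first values of $r$ at which $U$ and $U^\star$ equal $y$. Then $q(y)\le q^\star(y)<r_h$. For $r\le q^\star(y)$ we have
\[
\partial_rJ(r,y)\ge{\cal R}_0S^\star(q^\star(y))-1>0 .
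\]
With \eqref{clockH}, this gives
\[
\int_0^\infty u\,dt\ \ge\int_0^Y\frac{dy}{\gamma J(q(y),y)}\ \ge\int_0^Y\frac{dy}{\gamma J(q^\star(y),y)}={\cal L}(\bar H).
\]
Equality requires $\sup U=Y$ and $q=q^\star$ almost everywhere, that is $U=U^\star$.

If levels $\bar H_n$ tend to $\bar H$, every weak-$*$ limit point of their NSN controls is the NSN control of level $\bar H$. All these controls vanish after $1/(\gamma I_0)$, so ${\cal L}$ is continuous. For $\bar H\le H_h$, the peak of the NSN control is exactly $\bar H$, since otherwise this control would be null. Distinct levels in $[I_0,H_h]$ thus give distinct controls, and strict monotonicity follows from the first part. Finally, the NSN control of level $H_h$ is null.
\end{proof}

Our first main result follows.

\begin{prop}
\label{propshort}
Assume short stays. If $Q<{\cal L}(I_0)$, then $V(Q)$ is the unique solution in $(I_0,H_h)$ of ${\cal L}(\bar H)=Q$, and the NSN control of this level is the unique optimal control. If $Q\ge{\cal L}(I_0)$, then $V(Q)=I_0$ and the NSN control of level $I_0$ is optimal.
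\end{prop}

\begin{proof}
In the first case, Proposition \ref{propcost} gives a unique $\bar H$ with ${\cal L}(\bar H)=Q$. It also shows that the NSN control is the only admissible control with $H\le\bar H$. In the second case, the NSN control of level $I_0$ is admissible and its peak is $H(0)$.
\end{proof}

\begin{rem}
\label{remMR}
Let $I_h:=N-S_h-S_h\log(S_0/S_h)$. By \eqref{clock}, $I=I_h-U$ when $S=S_h$. For $H=I$ we thus have $Y=I_h-\bar H$ and ${\cal L}(\bar H)=(I_h-\bar H)/(\gamma\bar H)$. We recover the result of \cite{MR}: the least peak of $I$ is
\[
\bar I^\star(Q)=\frac{I_h}{1+\gamma Q}\qquad\text{for }Q\le Q_0:=\frac{I_h-I_0}{\gamma I_0}.
\]
\end{rem}

We turn to necessary conditions, which hold for both types of load. Along a given solution, put
\[
x:={\cal R}_0S,\qquad E(s,t):=\int_0^sp(t-s')I(s')\,ds'\quad(0\le s\le t).
\]
For $T>0$, $\lambda\ge0$ and a finite nonnegative measure $\mu$ on $[0,T]$, define
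\begin{align}
g(s)&:=\lambda\Big(1-\frac1{x(s)}\Big)-\int_{(s,T]}E(s,t)\,d\mu(t),\label{defg}\\
\phi(s)&:=\frac{\lambda}{\gamma I(T)}+\int_s^T\frac{xg}{I}\,dt-\theta\int_{(s,T]}x\,d\mu .\label{defphi}
\end{align}
The function $\phi$ is right continuous and can only jump upwards. It is continuous if $\theta=0$, and
\begin{equation}
\label{dphi}
d\phi=-\frac{xg}{I}\,dt+\theta x\,d\mu .
\end{equation}

\begin{lem}
\label{lemmult}
Let Assumption \ref{assumQ} hold, let $u$ be optimal, and let $K:=\{t:H(t)=V(Q)\}$. Then $\int_0^\infty u\,dt=Q$. There exist $T>\max K$ and a nonzero measure $\mu\ge0$ on $K$ such that, with $\lambda=1$,
\begin{equation}
\label{switch}
u=0\ \text{ a.e.\ on }\{\phi>0\},\qquad u=1\ \text{ a.e.\ on }\{\phi<0\}.
\end{equation}
If $\tau$ is the largest point of the support of $\mu$, then $u=0$ after $\tau$ and $\phi=1/(\gamma I)$ on $[\tau,T]$.
\end{lem}

\begin{proof}
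The set $K$ is compact, and $0\notin K$ because $H(0)\le H_{\min}$. Choose $T_0$ with $S(T_0)<S_h$ and then $T>T_0+1$, both so large that the right side of \eqref{tail} at $t=T-1$ is smaller than $V(Q)$. Any larger $T$ also has this property.

\medskip
{\em Step 1: variations.} For a measurable $w:[0,T]\to[0,1]$, let $\xi(t):=\gamma\int_0^tI(w-u)\,ds$. Regard $\xi$ as a function of $r\in[0,r(T)]$. For small $\varepsilon>0$, the function $U+\varepsilon\xi$ defines a control on an interval $[0,T_\varepsilon]$, through \eqref{clock}. We continue this control by $u(T+s)$ at time $T_\varepsilon+s$. Applying \eqref{tail} at the time when its clock equals $r(T_0)$, we see that its load after $T_\varepsilon$ is smaller than $V(Q)$ for small $\varepsilon$.

At fixed $r$, the derivatives of $I(r)$ and $t(r)$ at $\varepsilon=0$ are $-x\xi$ and $\int_0^{t}x\xi/I\,ds$, written in the time of the optimal solution. By \eqref{clockH}, the derivatives of the load and of the integral of the control are
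\begin{align*}
H_w(t)&=-\theta x(t)\xi(t)-\int_0^t\frac{x(s)\xi(s)}{I(s)}E(s,t)\,ds,\\
C_w&=\int_0^T\Big(\frac{\dot\xi}{\gamma I}+\frac{ux\xi}{I}\Big)dt=\frac{\xi(T)}{\gamma I(T)}+\int_0^T\frac{x-1}{I}\,\xi\,dt .
\end{align*}
The last equality is an integration by parts with
\begin{equation}
\label{dinvI}
\frac{d}{dt}\frac1{\gamma I}=-\frac{x-1-xu}{I}.
\end{equation}
The first order expansion of the load is uniform in $r$, because $\kappa$ is $C^1$. So if $H_w<0$ on $K$, the perturbed control has a smaller peak for small $\varepsilon$.

\medskip
{\em Step 2: separation.} By optimality, the convex set of all pairs $(C_w,H_w|_K)$ does not meet the open cone of negative elements of $\mathbb R\times C(K)$. The Hahn--Banach and Riesz theorems give $\lambda\ge0$ and $\mu\ge0$ on $K$, not both zero, such that $\lambda C_w+\int H_w\,d\mu\ge0$ for all $w$. If $\int_0^\infty u\,dt<Q$, the perturbed control is admissible whatever the sign of $C_w$, and we can separate in $C(K)$ alone, that is with $\lambda=0$. By Fubini's Theorem,
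\[
\lambda C_w+\int H_w\,d\mu=\int_0^T\phi\,\dot\xi\,dt=\gamma\int_0^T\phi I\,(w-u)\,dt .
\]
This proves \eqref{switch} for these multipliers.

\medskip
{\em Step 3: $\lambda>0$.} Suppose that $\lambda=0$, so that $\mu\neq0$ and $\tau$ is defined. For type (B), $g<0$ on $(0,\tau)$ and $g=0$ afterwards. Then $\phi<0$ and $u=1$ on $(0,\tau)$. So $V(Q)=I_0k(\tau)\le H_{\min}$, which contradicts Assumption \ref{assumQ}. For type (A), $|g(t)|$ is at most a constant times $\mu((t,T])$, and $\theta=1$. Hence, for some constant $C$,
\[
\phi(s)\le-\mu((s,T])\,\big(x(T)-C(\tau-s)\big)<0
\]
when $s$ is just below $\tau$. There $u=1$ and $\dot H=-d<0$, which is impossible just before a maximum. Thus $\lambda>0$, and in particular $\int_0^\infty u\,dt=Q$. We normalize $\lambda=1$.

\medskip
{\em Step 4: the last phase.} If $\mu((s,T])=0$, then \eqref{dinvI} gives
\[
\phi(s)=\frac1{\gamma I(s)}+\int_s^T\frac{xu}{I}\,dt>0 .
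\]
So $u=0$ on $[\max K,T]$. As $T$ is arbitrarily large, $u=0$ after $\max K$. If $\mu$ were zero, $u$ would be null, whereas its integral is $Q>0$. The same formula now gives the statement on $[\tau,T]$.
\end{proof}

For type (B), the function $E(\cdot,t)$ is strictly increasing, and $x$ is nonincreasing. So $g$ is strictly decreasing on any interval contained in $(0,\tau)\setminus K$. By \eqref{dphi}, we obtain the following property.
\begin{enumerate}
\item[(P)] On any interval contained in $(0,\tau)\setminus K$, the function $\phi$ is first strictly decreasing and then strictly increasing. One of the two parts may be empty.
\end{enumerate}

\begin{prop}
\label{proprebound}
Let Assumption \ref{assumQ} hold and let $u$ be optimal.
\begin{enumerate}[(i)]
\item Suppose that the load is of type (B), or of type (A) with $f(0)<\gamma$. Then there are $\tau>\varepsilon>0$ such that $H(\tau)=V(Q)$ and $u=0$ on $(\tau-\varepsilon,\infty)$.
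\item Suppose that the load is of type (B). On any interval where $H<V(Q)$, the control is null except for at most one lockdown.
\end{enumerate}
\end{prop}

\begin{proof}
Statement (ii) follows from (P) and Lemma \ref{lemmult}. For (i), note that $\kappa(0)>0$ in both cases. It suffices to show that $\phi(\tau^-)>0$. This is clear if $\theta=0$, so let $\theta>0$. As $u=0$ after $\tau$, we have at time $\tau$
\begin{equation}
\label{rightslope}
0\ge\dot H(\tau^+)=\theta\gamma(x-1)I+\kappa(0)I-E(\tau,\tau).
\end{equation}
The control cannot equal $1$ on a left neighborhood of $\tau$, because we would then have $\dot H(\tau^-)=\dot H(\tau^+)-\theta\beta SI<0$. Hence $\phi(\tau^-)\ge0$.

Suppose that $\phi(\tau^-)=0$. Since $\phi(\tau)=1/(\gamma I)$, we have $\mu(\{\tau\})=1/(\theta\gamma xI)$. With \eqref{rightslope}, this gives
\[
g(\tau^-)=1-\frac1x-\frac{E(\tau,\tau)}{\theta\gamma xI}\le-\frac{\kappa(0)}{\theta\gamma x}<0 .
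\]
By \eqref{dphi}, $\phi$ is then strictly increasing, and thus negative, on a left neighborhood of $\tau$. So $u=1$ there, which we have just excluded.
\end{proof}

Under the hypotheses of (i), it is therefore never optimal to intervene until the load leaves its peak for the last time. This applies to lognormal stays, and to gamma or Weibull stays with shape at least $2$, whatever their mean.

We can now prove our second main result.

\begin{prop}
\label{proplong}
Let the load be log-convex and let Assumption \ref{assumQ} hold. Then every optimal control is an NLSLN strategy that spends the whole budget. Its last lockdown ends before herd immunity, that is $t_4<t_h$, and the load attains its maximum at some time $\tau\ge t_h$. If $\kappa(0)\le\gamma\theta$, one can take $t_1=t_2$.
\end{prop}

\begin{proof}
We use the notation of Lemma \ref{lemmult} and put $K^-:=K\cap[0,t_h)$. By Lemma \ref{lemfree}, the control cannot be null on a right neighborhood of a point of $K^-$. Since $\phi$ is right continuous and only jumps upwards,
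\begin{equation}
\label{phiK}
\phi(t^-)\le\phi(t)\le0,\qquad t\in K^- .
\end{equation}
The same lemma, applied at $\tau$, gives $\tau\ge t_h$, and $\tau>t_h$ if $\theta>0$.

\medskip
{\em Step 1: $\phi>0$ on $[t',T]$ for some $t'<t_h$.} If $\tau=t_h$, then $\theta=0$ and the claim follows from the continuity of $\phi$. Let $\tau>t_h$. The integral in \eqref{defg} is positive on $(0,\tau)$ and is bounded away from $0$ near $t_h$. Moreover $x(t_h)=1$ and $x\le1$ afterwards. Hence $g<0$ on some interval $(t_h-\varepsilon,\tau)$, and $\phi$ is strictly increasing there. If $\phi$ had no positive value on $(t_h-\varepsilon,t_h)$, it would be negative on this interval. Then $S$ would be constant there, against the definition of $t_h$. So $\phi$ is positive at some $t'\in(t_h-\varepsilon,t_h)$, and hence on $[t',\tau)$. It is positive on $[\tau,T]$ by Lemma \ref{lemmult}.

In particular $u=0$ after $t'$, and $K^-$ is a compact subset of $(0,t')$ by \eqref{phiK}.

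\medskip
{\em Step 2: the case $K^-=\emptyset$.} Property (P) applies on $(0,t_h)$. There $\{\phi<0\}$ is an interval and $\phi$ has at most two zeros. So $u$ is a single lockdown, of length $Q$, and we take $t_1=t_2=t_3$.

\medskip
{\em Step 3: otherwise $K^-$ is an interval.} Suppose that $a<b$ belong to $K^-$ and that $(a,b)$ does not meet $K$. By \eqref{phiK} and (P), $\phi<0$ on $(a,b)$, so $u=1$ there. Since $\dot H(a^+)\le0$, Lemma \ref{lemlock} shows that $H$ is strictly decreasing on $[a,b]$. This contradicts $H(a)=H(b)$. Hence $K^-=[t_2,t_3]$ with $0<t_2\le t_3<t'$.

\medskip
{\em Step 4: the control on both sides of $K^-$.} On $(0,t_2)$, property (P) and $\phi(t_2^-)\le0$ give $t_1\in[0,t_2]$ such that $\phi>0$ on $(0,t_1)$ and $\phi<0$ on $(t_1,t_2)$. On $(t_3,t_h)$, property (P) and $\phi(t_3)\le0$ give $t_4\in[t_3,t']$ such that $\phi<0$ on $(t_3,t_4)$ and $\phi>0$ on $(t_4,t_h)$. The control is not null on a right neighborhood of $t_3$, so $t_4>t_3$. By \eqref{switch}, $u$ is an NLSLN strategy.

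Finally, if $\kappa(0)\le\gamma\theta$, the load is strictly decreasing during a lockdown by Lemma \ref{lemlock}. A lockdown then cannot end at a maximum of $H$, and $t_1=t_2$.
\end{proof}

\begin{coro}
\label{corothreshold}
For the load \eqref{E1}, under Assumption \ref{assumQ}, there is an optimal NSN control if and only if $\delta\ge\gamma$. If $\delta<\gamma$, every optimal control has the form null-singular-lockdown-null, where the first two phases may be empty.
\end{coro}

\begin{proof}
For $\delta\ge\gamma$, apply Proposition \ref{propshort}. For $\delta<\gamma$, apply Proposition \ref{proplong} with $\theta=1$ and $\kappa(0)=\gamma-\delta$. An NSN control contains no lockdown, since $H$ is strictly decreasing during one.
\end{proof}

We end this section with explicit bounds on the value, and with conditions for the presence of the singular arc. We use $\bar I^\star$ and $Q_0$ from Remark \ref{remMR}, and we put $m:=\int_0^\infty k\le\infty$. Thus $\gamma m=\theta+\int_0^\infty\kappa$, and $m$ is the mean stay for type (A).

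\begin{coro}
\label{corobounds}
Let $0<Q<Q_0$.
\begin{enumerate}[(i)]
\item For short stays, $\gamma m\,\bar I^\star(Q)\le V(Q)\le\bar I^\star(Q)$.
\item For type (B), $(\max k)\,\bar I^\star(Q)\le V(Q)\le\gamma m\,\bar I^\star(Q)$. In particular Assumption \ref{assumQ} holds.
\item Let the load be log-convex. If $Q$ is small enough, every optimal control is a single lockdown. If $Q\ge 2m/\max k-1/\gamma$, every optimal control has a singular arc of positive length, and if moreover $\theta=0$, all five phases are present.
\end{enumerate}
\end{coro}

\begin{proof}
The upper bounds follow from \eqref{load} with the control that minimizes the peak of $I$. For short stays, the optimal NSN control makes $I$ nondecreasing up to its peak at $t_h$. As $\kappa\le0$, we get $H(t_h)\ge\gamma m\,I(t_h)$, which gives (i). For type (B), the inequalities $\kappa\ge0$ and $I(t+a)\ge e^{-\gamma a}I(t)$ imply $H(t+a)\ge k(a)I(t)$. Hence, for any admissible control,
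\begin{equation}
\label{lower}
\max H\ge(\max k)\max I .
\end{equation}
This gives (ii), because $\bar I^\star(Q)>I_0$.

For (iii), \eqref{dH} shows that $\dot H>0$ on $[0,t_h]$ when $u=0$. The uncontrolled load thus stays strictly below its peak on this interval. By continuous dependence on the control in $L^1$, the same holds for all admissible controls when $Q$ is small. Then $K^-=\emptyset$.

If $Q\ge2m/\max k-1/\gamma$, then (ii) gives $V(Q)\le(\max k)I_h/2$. A single lockdown that starts at $t_1<t_h$ increases $U$ by less than $I(t_1)$. So $I(t_h)>I_h-I(t_1)$ and $\max I>I_h/2$, a known limitation of single lockdowns (see \cite{Sontag}). By \eqref{lower}, such a control is not optimal, and $t_2<t_3$. If $\theta=0$, then $\dot H(t_2)=0$, which excludes $u=0$ on $(0,t_2)$. So $t_1<t_2$. Finally $t_1>0$, because $H(t_2)>H_{\min}$.
\end{proof}

\section{Illustrations and discussion}
\label{secdisc}

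The numerical values below are obtained from explicit formulas, with the parameters used in \cite{Morris,MR}: $\beta=0.21$, $\gamma=0.07$, $I_0=10^{-6}$ and $S_0=1-I_0$.

\medskip
Consider first the load \eqref{E1}. On a singular arc of level $\bar H$ that starts at time $\bar t$, the incidence is constant, and
\[
u=1-\frac{\delta\bar H}{\beta SI},\qquad S(t)=S(\bar t)-\delta\bar H(t-\bar t),\qquad I(t)=\frac{\delta\bar H}{\gamma}+\Big(I(\bar t)-\frac{\delta\bar H}{\gamma}\Big)e^{-\gamma(t-\bar t)} .
\]
For $\delta\ge\gamma$ and $I_0<\bar H<H_h$, the NSN control has exactly one such arc. To see this, let $\bar t$ be the first time at which $H=\bar H$, and follow the arc until $\beta SI=\delta\bar H$. At that time $u=0$ and the derivative of $SI$ is nonpositive, which means $\zeta:=\beta(S-I)-\gamma\le0$. Under the null control, $\dot\zeta=\beta I(\gamma-2\beta S)$ is negative whenever $\zeta\ge0$. So the incidence decreases from then on, and $H$ stays below $\bar H$.

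For $\delta<\gamma$, an optimal control leaves the singular arc before herd immunity and ends with a lockdown. The load then comes back to the same level. This is the shape found in \cite{Morris} for the peak of $I$ under a constraint on the duration, and here it results from a budget alone. With $Q=28$ as in \cite{MR}, Corollary \ref{corobounds} shows that the singular arc and the lockdown are both present for all mean stays $1/\delta$ between $14.3$ and $21.1$ days. For small budgets only the lockdown remains, which is the shape found in \cite{BL} for the final size, that is for $\delta=0$.

\medskip
For very long stays, the NSN feedback loses almost all the benefit of the budget. Let $F_0$ be the limit of $N-S$ without control, and let $F_1<F_0$ be this limit with a lockdown of length $Q$ at $t_h$. Since $H\le N-S$, we have $H_h\le F_0$ and $V(Q)\le F_1$ for every $\delta$. Now fix $\varepsilon>0$ and consider levels $\bar H\le F_0-\varepsilon$. For small $\delta$, the uncontrolled load reaches $\bar H$ before a time that does not depend on $\delta$. During the next $2Q+1$ units of time, $\beta SI$ is bounded below independently of $\delta$ and of the control. For small $\delta$, an NSN control thus stays on its singular arc during this period, with $u\ge1/2$, and it exceeds the budget. As $\delta\to0$, the best admissible NSN peak therefore tends to $F_0$, as does the uncontrolled peak. For $Q=28$ one finds $F_0\simeq0.94$, whereas $V(Q)\le F_1\simeq0.81$.

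\medskip
Consider next the usual hospital compartment \eqref{E2}. On the singular arc one has $I=\delta\bar H/\eta$ and $u=1-S_h/S$, exactly as in \cite{MR}. When this arc is present, an optimal control first lets $I$ exceed $\delta\bar H/\eta$. A first lockdown brings $I$ back to this value at the moment when the load reaches $\bar H$, and a second one ends the intervention before herd immunity. For $\delta=\gamma$ we have $m/\max k=e/\gamma$, so the five phases are present as soon as $(2e-1)/\gamma\simeq63.4\le Q<Q_0\simeq4.3\times10^6$.

\medskip
For any log-convex load, Proposition \ref{proplong} reduces problem \eqref{pb} to a search over at most two real numbers. A single lockdown is determined by its starting time. When there is a singular arc, $t_1$ determines $t_2$ and the level, since by Lemma \ref{lemlock} the time $t_2$ is the first time from $t_1$ on at which $\dot H\le0$ under lockdown. The singular control is given in Remark \ref{remsing}, and the budget determines $t_4$ from $t_3$. The equality of the two peaks gives one more relation between $t_1$ and $t_3$.

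We have not proved that these optimal times are unique, and we have no closed form for them. For loads that neither have short stays nor are log-convex, we only obtain Lemma \ref{lemmult} and Proposition \ref{proprebound}, which do not bound the number of phases. Finally, as in \cite{MR}, we allow a complete interruption of transmission. The case of an upper bound on $u$ smaller than $1$ is not treated here.

\end{document}
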